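\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A polynomially stable inverse of the three-dimensional ADRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The approximate discrete Radon transform (ADRT) can be inverted exactly one level at a time, but the resulting error bounds grow faster than any power of the side length $N=2^n$. We prove that the ADRT along the lines of an $N\times N\times N$ volume has condition number at most a fixed power of $N$. For each $0<\varepsilon\le1$ we construct a linear iteration that recovers every volume from $\cO(N^{1+\varepsilon})$ of the $12N^2$ projections. It contracts by one half per step, costs $\cO(N^{3+\varepsilon}\log N)$ operations per step, and amplifies noise by at most $N^{C\log(2/\varepsilon)}$. Polynomial conditioning extends to the ADRT along $k$-planes in dimension $d$ whenever $d-k\ge2$. For the planar ADRT we prove less: for every $M\ge2$, at most $2^{-M}N^2\log N$ singular values lie below $N^{-C\log M}$.
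\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Radon and X-ray transforms record the integrals of a function over hyperplanes or lines, and inverting them costs only a fixed number of derivatives \cite{Natterer}. The approximate discrete Radon transform (ADRT) \cite{Brady,GD} replaces straight lines by digital lines that share their halves, so that all the sums can be formed recursively. For $N=2^n$, the digital line of slope $s\in\{0,\dots,N-1\}$ is the graph of a staircase $\delta^n_s$. It is determined by $\delta^0_0=0$ and
\begin{equation}\label{eq:rec}
\delta^n_{2s+\sigma}(j)=\delta^{n-1}_s(j),\qquad
\delta^n_{2s+\sigma}(j+N/2)=\delta^{n-1}_s(j)+s+\sigma
\end{equation}
for $0\le j<N/2$ and $\sigma\in\{0,1\}$. The planar ADRT $R^n$ sums an $N\times N$ image over the lines $i=h\pm\delta^n_s(j)$ and their transposes. The three-dimensional ADRT $X^n$ sums a volume over the lines
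\[
j\mapsto\bigl(h_1\pm\delta^n_s(j),\ h_2\pm\delta^n_t(j),\ j\bigr)
\]
and their analogues along the other two axes. It is also called the multiscale discrete John transform \cite{MH} or the three-dimensional fast Hough transform for lines \cite{ETN}.

Li, Otness, Ren and Rim \cite{LORR} found a spectral decomposition of each level of $R^n$ and composed the pseudo-inverses of the levels. Each level above the first has singular values of order $1/N$, so this gives only $\sigma_{\min}(R^n)\ge N^{-\log N-\cO(1)}$. (Logarithms are to base two.) They argued that the transform with all directions should nevertheless be mildly ill-conditioned, like its continuous model, and they asked for a way to keep errors from accumulating over the levels. A basic form of this expectation is that the condition number is bounded by some power of $N$, so that inversion loses $\cO(\log N)$ bits. To our knowledge this has not been established for the ADRT of arbitrary images in any dimension.

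In this paper we establish it in three dimensions. There is an absolute constant $C$ such that
\begin{equation}\label{eq:main}
\|x\|_2\le N^{C}\,\|X^n x\|_2\qquad\text{for all }x\in\RR^{N\times N\times N}.
\end{equation}
The proof is constructive. For $0<\varepsilon\le1$ it gives a left inverse of norm at most $N^{C\log(2/\varepsilon)}$ that reads only $\cO(N^{1+\varepsilon})$ projections; a dimension count shows that at least $N/4$ are needed. The inverse is computed by an iteration with contraction factor $\frac12$ and cost $\cO(N^{3+\varepsilon}\log N)$ per step (Thm.~\ref{thm:main}). The images need not be smooth, and the data need not lie in the range. The amount of data does not by itself explain \eqref{eq:main}, since the $4N^2$ projections along one axis remain superpolynomially ill-conditioned (Prop.~\ref{prop:axis}).

The difficulty lies at intermediate frequencies. At offset frequency $\theta$, undoing the levels one by one costs about $\theta^{-n}$, which is polynomial in $N$ only if $\theta$ is bounded below. On the other hand, digital lines deviate from straight lines by distances of order up to $\log N$ \cite{SK}. A direct comparison with the Fourier slice theorem therefore requires $\theta$ to tend to zero with $N$.

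We make this comparison over one block of levels at a time, in the maximum norm of the Fourier transform, and we remove the two kinds of error that persist from block to block. The first comes from cutting the image into strips. It is nearly common to all slopes of a block, so it has to be measured only once, and the second slope $t$ provides an exact measurement. The second kind travels along runs of equal binary digits of $s$. The comparison errors along a run form a geometric series, so a whole run can be charged as one block.

The same argument gives polynomial conditioning in every codimension at least two (Thm.~\ref{thm:planes}). In the plane there is no second slope. There we obtain a doubly exponential tail bound for the number of small singular values (Thm.~\ref{thm:plane}), but the polynomial conditioning of $R^n$ remains open. Our exponent $C$ is also very large, so the results are asymptotic ones.

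Earlier, Press \cite{Press} gave a multigrid iteration for $R^n$ and conjectured, from experiments, that the transform can be inverted iteratively in nearly linear time. Rim \cite{Rim20} found an exact inverse for one quadrant, whose range was then characterized in \cite{LRR}. Inversion algorithms in three dimensions are discussed in \cite{MH}. The closest work is that of Rim \cite{Rim26}. He constructs left inverses of $R^n$ whose cost is expressed through $\sigma_{\min}(R^n)$, and he studies that quantity numerically. We use his description of the levels in the offset frequency. Our scheme of solving for some components backward and for the others forward, in a weighted norm, is borrowed from the Lyapunov--Perron method in dynamical systems.

\section{Notations, preliminaries, and outline}

\subsection{Notation and preliminaries}
We write $[m]=\{0,\dots,m-1\}$ and $N=2^n\ge2$. The letter $C$ denotes absolute constants that may change from line to line.

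For $s=\sum_{l=1}^m\sigma_l2^{m-l}\in[2^m]$ and any integer $j\ge0$, put
\begin{equation}\label{eq:digits}
\delta^m_s(j)=\sum_{l=1}^m\sigma_l\bigl(\lfloor j/2^{l-1}\rfloor-\lfloor j/2^l\rfloor\bigr).
\end{equation}
We call $\sigma_l$ the $l$-th digit of $s$. For $r\in[2^m]$ and $s'\in[2^{m'}]$, the definition gives
\begin{equation}\label{eq:split}
\delta^m_s(2^m\ell+r)=s\ell+\delta^m_s(r),\qquad
\delta^{m+m'}_{2^{m'}s+s'}(j)=\delta^m_s(j)+\delta^{m'}_{s'}(\lfloor j/2^m\rfloor).
\end{equation}
Taking $m'=1$ shows that \eqref{eq:digits} agrees with \eqref{eq:rec}. If $r=\sum_{l\in[m]}r_l2^l$ in binary, then
\begin{equation}\label{eq:bits}
\delta^m_s(r)=\sum_{l\in[m]}r_l\,\delta^m_s(2^l),\qquad
|\delta^m_s(2^l)-s2^{l-m}|\le\tfrac12 .
\end{equation}
Indeed, each floor in \eqref{eq:digits} is additive over the bits, and the last difference equals $\sigma_{l+1}/2-\sum_{i\ge l+2}\sigma_i2^{l-i}$; compare \cite[Lem.~2.1]{Rim26}. The two extreme slopes give straight lines: $\delta^m_0(r)=0$ and $\delta^m_{2^m-1}(r)=r$. We abbreviate $\delta_s=\delta^n_s$. Since $\delta_s(N-1-j)=s-\delta_s(j)$, our description of $R^n$ agrees with the four quadrants of \cite{LORR}.

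\begin{definition}\label{def:X}
Extend $x\in\RR^{N\times N\times N}$ by zero to $\ZZ^3$. A \emph{projection} along the third axis is an array
\[
(h_1,h_2)\mapsto\sum_{j\in[N]}x\bigl(h_1\pm\delta_s(j),\,h_2\pm\delta_t(j),\,j\bigr),
\]
where $s,t\in[N]$ and the two signs are chosen independently. Only lines meeting the cube are kept, so a projection has at most $4N^2$ entries. The transform $X^nx$ consists of the $12N^2$ projections along the three axes.
\end{definition}

Let $\Omega=2\pi N^{-1}\ZZ\cap(-\pi,\pi]$ and $\wh x(\omega)=\sum_ix(i)e^{\iu\omega\cdot i}$. Parseval's identity gives $\|x\|_2\le\max_{\Omega^3}|\wh x|$. Fix $\omega_1,\omega_2\in\Omega$ and put
\begin{equation}\label{eq:u}
u(j)=\sum_{i_1,i_2}x(i_1,i_2,j)e^{\iu(\omega_1i_1+\omega_2i_2)},\qquad \theta=|\omega_1|,\quad\eta=|\omega_2|.
\end{equation}
For a suitable choice of signs, the Fourier transforms of the projections at $(\omega_1,\omega_2)$ are
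\begin{equation}\label{eq:g}
g(s,t)=\sum_{j\in[N]}u(j)\,e^{\iu\theta\delta_s(j)+\iu\eta\delta_t(j)} .
\end{equation}

\begin{lemma}[{\cite[Lem.~3.1 and Prop.~3.3]{Rim26}}]\label{lem:high}
For $0<\theta\le\pi$, the map $u\mapsto g(\cdot,0)$ can be inverted in $\cO(N\log N)$ operations, and its inverse has $\ell^2$ operator norm at most $(2\sin\frac\theta4)^{-n}\le(3/\theta)^n$.
\end{lemma}

The reason is that, by \eqref{eq:rec}, each level is a direct sum of matrices $\left[\begin{smallmatrix}1&z^s\\1&z^{s+1}\end{smallmatrix}\right]$ with $z=e^{\iu\theta}$. Their singular values are $2\cos\frac\theta4$ and $2\sin\frac\theta4$.

A \emph{signal} of length $2^k$ is a vector $v\in\CC^{2^k}$ together with a \emph{grid} $\Gamma$, which is a coset of $2\pi2^{-k}\ZZ$ in $\RR$. We write
\[
\wh v(\xi)=\sum_jv(j)e^{\iu\xi j},\qquad \|v\|=\max_{\xi\in\Gamma}|\wh v(\xi)| .
\]
The values of $\wh v$ on $\Gamma\cap(-\pi,\pi]$ can be prescribed freely, and they determine $v$. For $m\le k$ and $s\in[2^m]$, a block of $m$ levels produces the signal
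\begin{equation}\label{eq:T}
(T_sv)(\ell)=\sum_{j:\,\lfloor j/2^m\rfloor=\ell}e^{\iu\theta\delta^m_s(j)}v(j),
\qquad\text{with grid }2^m\Gamma-\theta s .
\end{equation}
By \eqref{eq:split}, composing blocks concatenates the digits of their slopes. In particular, all $T_sv$ with $s\in[2^m]$ can be computed together in $\cO(m2^k)$ operations.

\subsection{Outline}
Sec.~\ref{sec:block} estimates one block of levels at a small frequency $\theta$. Sec.~\ref{sec:band} combines the blocks into a contraction that recovers $\wh u$ on $[0,\theta]$, up to a small error. Sec.~\ref{sec:inverse} uses the three axes to invert $X^n$. Sec.~\ref{sec:other} treats other dimensions, including the plane.

\section{Fourier estimates for a block of levels}\label{sec:block}

Let $B_*$ be a sufficiently large absolute constant that is a power of two. In this section and the next we assume $0<\theta\le B_*^{-30}$. Let $B$ be the power of two with $B\le\theta^{-1/30}<2B$, and put $Q=2^B$. Then
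\begin{equation}\label{eq:par}
B\ge B_*,\qquad \sqrt\theta\le B^{-15},\qquad Q\ge20/\theta .
\end{equation}
We call $I=[0,\theta]$ the \emph{visible band}, and we put $J=[-\sqrt\theta,\sqrt\theta]$. A maximum over an empty set is zero.

\begin{lemma}\label{lem:block}
Let $v$ be a signal of length $2^k$ with grid $\Gamma$, let $1\le m\le\min(k,B)$, and let $\xi\in\Gamma$. For $s\in[2^m]$ put $\phi_s=2^m\xi-\theta s$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\phi_s\in J$, then $|\wh{T_sv}(\phi_s)-\wh v(\xi)|\le CB^2\kappa\|v\|$, where
\[
\kappa=\begin{cases}|\phi_s|&\text{if }s=0,\\ |\phi_s-\theta|&\text{if }s=2^m-1,\\ \theta+|\phi_s|&\text{otherwise.}\end{cases}
\]
\item For all $s,s'$ we have $|\wh{T_sv}(\phi_s)-\wh{T_{s'}v}(\phi_{s'})|\le CB^3\theta|s-s'|\,\|v\|$.
\item Suppose $m=B$ and $|1-e^{-\iu\phi_{s'}}|\ge1$. With $\lambda=(1-e^{-\iu\phi_s})/(1-e^{-\iu\phi_{s'}})$,
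\[
|\wh{T_sv}(\phi_s)-\lambda\wh{T_{s'}v}(\phi_{s'})|\le CB\max_{\Gamma\cap J}|\wh v|+C\sqrt\theta\,\|v\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a function $f(r)=\sum_{a\in[2^m]}c_ae^{2\pi\iu ar/2^m}$ on $[2^m]$, let $\|f\|_A=\sum|c_a|$. This norm is submultiplicative. Moreover
\begin{equation}\label{eq:mult}
\sum_jv(j)e^{\iu\xi j}f(j\bmod2^m)=\sum_ac_a\,\wh v(\xi+2\pi a/2^m),
\end{equation}
which is at most $\|f\|_A\|v\|$ in modulus. The usual bound for the Dirichlet kernel shows that each bit $r\mapsto r_l$, and each exponential $r\mapsto e^{\iu\beta r}$ with $\beta$ real, has $A$-norm at most $CB$. The exponential series then gives
\begin{equation}\label{eq:exp}
\Bigl\|\exp\Bigl(\iu\sum_l\beta_lr_l\Bigr)-1\Bigr\|_A\le CB\sum_l|\beta_l|
\qquad\text{if }\sum_l|\beta_l|\le1/B .
\end{equation}

By \eqref{eq:split}, the value $\wh{T_sv}(\phi_s)$ is the left side of \eqref{eq:mult} for the function
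\[
f_s(r)=e^{\iu\theta\delta^m_s(r)-\iu\xi r}=e^{\iu\theta(\delta^m_s(r)-sr/2^m)}\,f^0_s(r),\qquad f_s^0(r)=e^{-\iu\phi_sr/2^m}.
\]
By \eqref{eq:bits}, $f_s$ is an exponential as in \eqref{eq:exp} with $\sum|\beta_l|\le B\theta+|\phi_s|$. For the two extreme slopes, $f_s(r)$ equals $e^{-\iu\phi_sr/2^m}$ or $e^{-\iu(\phi_s-\theta)r/2^m}$, so $\sum|\beta_l|\le\kappa$. This proves (a).

For arbitrary $\phi_s$, the same estimates give $\|f_s-f_s^0\|_A\le CB^3\theta$, and hence $\|f_s\|_A\le CB$. They also give $\|f_{s+1}/f_s-1\|_A\le CB^2\theta$. Thus $\|f_{s+1}-f_s\|_A\le CB^3\theta$, and (b) follows by summation.

In (c) we have $|\lambda|\le2$ and $B^3\theta\le\sqrt\theta$. So we may replace $f_s-\lambda f_{s'}$ by $f^0_s-\lambda f^0_{s'}$, whose $A$-norm is at most $CB$. Reduce $\zeta=\xi+2\pi a/Q$ modulo $2\pi$ to $(-\pi,\pi]$. For $\zeta\notin J$, the coefficient of $\wh v(\zeta)$ is
\[
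\frac{1-e^{-\iu\phi_s}}{Q}\left(\frac1{1-e^{-\iu(\zeta-\theta s/Q)}}-\frac1{1-e^{-\iu(\zeta-\theta s'/Q)}}\right).
\]
Its modulus is at most $C\theta/(Q\zeta^2)$. The points $\zeta$ have spacing $2\pi/Q$, so these moduli sum to at most $C(Q^{-1}+\sqrt\theta)\le C\sqrt\theta$.
\end{proof}

Part (c) says that the output of a block is nearly determined by the input on $J$, together with one output value for each class of $Q\xi$ modulo $2\pi$. The second slope will supply that value.

\section{Recovery of the visible band}\label{sec:band}

Throughout this section $\theta\le\eta\le\pi$. The signal $u$ has length $N$ and grid $2\pi N^{-1}\ZZ$.

\subsection{A tree of partial sums}
Each node $\nu$ of the tree carries a signal $v_\nu$ with grid $\Gamma_\nu$, and a number $\eta_\nu\in\{\eta,-\eta\}$. The root $o$ carries $u$ and $\eta$. A node is a \emph{leaf} if its signal has length one, and \emph{inner} otherwise. At an inner node $\nu$ define the multipliers
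\[
p_0(j)=1,\qquad p_1(j)=e^{\iu\eta_\nu\lceil j/2\rceil},\qquad p_2(j)=e^{\iu\eta_\nu\lfloor j/2\rfloor}.
\]
If $v$ has grid $\Gamma_\nu$, we give $p_cv$ the grid $\Gamma_{\nu,c}$, where $\Gamma_{\nu,0}=\Gamma_\nu$ and $\Gamma_{\nu,1}=\Gamma_{\nu,2}=\Gamma_\nu-\eta_\nu/2$. These grids are invariant under translation by $\pi$. Separating even and odd $j$ gives, for $c=1,2$,
\begin{equation}\label{eq:pc}
\wh{p_cv}(\xi)=a_c\,\wh v(\xi+\eta_\nu/2)+a_c'\,\wh v(\xi+\eta_\nu/2+\pi),\qquad|a_c|,|a_c'|\le1 .
\end{equation}
In particular $\|p_cv\|\le2\|v\|$. The same separation verifies the identity
\begin{equation}\label{eq:parity}
(-1)^je^{\iu\eta_\nu j/2}=\alpha_1p_1(j)+\alpha_2p_2(j),\qquad
\alpha_{1,2}=\tfrac12\pm\tfrac{\iu}2\cot\tfrac{\eta_\nu}4 ,
\end{equation}
in which $|\alpha_1|+|\alpha_2|=1/\sin\frac\eta4\le5/\eta$.

If $v_\nu$ has length $2^k>1$, put $m=\min(k,B)$. The children of $\nu$ are the triples $\mu=(\nu,c,s)$ with $c\in\{0,1,2\}$ and $s\in[2^m]$. They carry
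\[
v_\mu=T_s(p_cv_\nu),\qquad\Gamma_\mu=2^m\Gamma_{\nu,c}-\theta s,\qquad
\eta_\mu=\begin{cases}\eta_\nu&\text{if }c=0,1,\\-\eta_\nu&\text{if }c=2.\end{cases}
\]
We call $s$ the \emph{label} of $\mu$. Nodes that differ only in their label are \emph{siblings}. If $\mu$ is inner, then $m=B$.

Cut the digits of $t\in[N]$ into consecutive groups of $B$, starting from the first digit; the last group may be shorter. Let $\cT_B$ be the set of $t$ for which, in each group, all digits after the first are equal. Then $|\cT_B|\le4N^{2/B}$ and $\cT_{2B}\subset\cT_B$.

\begin{lemma}\label{lem:leaves}
The signal at each leaf is one of the numbers $g(s,t)$ in \eqref{eq:g}. The indices $s\in[N]$ and $t\in\cT_B$ depend only on the leaf.
\end{lemma}

\begin{proof}
A multiplier applied after $l$ levels can be moved to the root, where it becomes a function of $\ell=\lfloor j/2^l\rfloor$. The blocks then compose to give $e^{\iu\theta\delta_s(j)}$.

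We claim that the product of the multipliers on the way to a node $\nu$ at level $l$ is $e^{\iu\eta\delta_t(j)}$ for some $t$. Here the digits of $t$ after the $l$-th are all $0$ if $\eta_\nu=\eta$, and all $1$ otherwise. At the root this holds with $t=0$. In \eqref{eq:digits}, the term of digit $l+1$ is $\lceil\ell/2\rceil$, and the terms of all later digits sum to $\lfloor\ell/2\rfloor$. So $p_1$ flips digit $l+1$, and $p_2$ flips all later digits. This proves the claim by induction. Since $l$ is always a multiple of $B$, the final $t$ lies in $\cT_B$.
\end{proof}

\subsection{The sweep}
An inner node other than the root is \emph{central} if its label lies in $[Q/4,3Q/4)$. For an inner node $\nu$, we call the pair $(\nu,c)$
\begin{itemize}
\item \emph{plain} if $c=0$ and $\nu\ne o$,
\item \emph{active} if $c\ne0$ and $\nu$ is central,
\item \emph{passive} otherwise.
\end{itemize}

A \emph{sweep} takes arbitrary numbers $g(s,t)$ and an arbitrary guess $y_\nu$ for the signal at each inner node, and returns new guesses. For a child $\mu=(\nu,c,s)$, the \emph{corresponding} frequencies $\xi\in\Gamma_{\nu,c}$ and $\phi\in\Gamma_\mu$ are related by $\phi=2^m\xi-\theta s$. Put
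\[
z_\mu=T_s(p_cy_\nu),\qquad \rho_\mu(\phi)=\wh z_\mu(\phi)-\wh{p_cy_\nu}(\xi).
\]
The first two steps compute approximations $F_{\nu,c}$ to $\wh{p_cv_\nu}$ on $\Gamma_{\nu,c}\cap J$.

\medskip\noindent\emph{Step 1: the band $I$, from the leaves to the root.}
At a leaf $\mu$, let $F_{\mu,0}$ be the constant $g(s,t)$ designated by Lem.~\ref{lem:leaves}. At an inner node $\nu$, given $\xi\in\Gamma_{\nu,c}\cap I$, take the least label $s$ whose corresponding frequency $\phi$ lies in $I$. With $\mu=(\nu,c,s)$, set
\begin{equation}\label{eq:s1}
F_{\nu,c}(\xi)=F_{\mu,0}(\phi)-\rho_\mu(\phi).
\end{equation}

\medskip\noindent\emph{Step 2: the set $J\setminus I$, starting from the root.}
For a passive pair, set $F_{\nu,c}(\xi)=\wh{p_cy_\nu}(\xi)$.

For an active pair, choose an integer $a$ with $\xi'=\xi-\theta a\in I$. Since $|a|\le\theta^{-1/2}+1\le Q/4$, there is a sibling $\nu'$ whose label is that of $\nu$ plus $a$. Set
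\begin{equation}\label{eq:active}
F_{\nu,c}(\xi)=F_{\nu',c}(\xi')+\wh{p_cz_\nu}(\xi)-\wh{p_cz_{\nu'}}(\xi').
\end{equation}

For a plain pair $(\mu,0)$ with $\mu=(\nu,c,s)$, set
\begin{equation}\label{eq:plain}
F_{\mu,0}(\phi)=F_{\nu,c}(\xi)+\rho_\mu(\phi).
\end{equation}
Here the corresponding frequency $\xi=(\phi+\theta s)/Q$ lies in $J$.

\medskip\noindent\emph{Step 3: all frequencies.}
Let $\mu=(\nu,c,s)$ be inner, and let $\phi\in\Gamma_\mu\cap(-\pi,\pi]$. Take the central sibling $\mu'$ with the least label $s'$ for which
\begin{equation}\label{eq:window}
\phi':=\phi+\theta(s-s')\equiv\pi+\eta_\mu/2+\chi\pmod{2\pi}\qquad\text{with }\chi\in I .
\end{equation}
It exists because there are $Q/2\ge10/\theta$ consecutive central labels. We have $\chi\in\Gamma_{\mu',1}=\Gamma_{\mu',2}$ and $|1-e^{-\iu\phi'}|\ge1$. With the coefficients \eqref{eq:parity} of $\mu'$, put
\begin{equation}\label{eq:G}
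G=\alpha_1F_{\mu',1}(\chi)+\alpha_2F_{\mu',2}(\chi),\qquad\lambda=\frac{1-e^{-\iu\phi}}{1-e^{-\iu\phi'}} .
\end{equation}
Let $w$ be the signal on $\Gamma_{\nu,c}$ whose Fourier values are $F_{\nu,c}$ on $J$ and $\wh{p_cy_\nu}$ on $(-\pi,\pi]\setminus J$. The new guess $y'_\mu$ is defined by
\begin{equation}\label{eq:s3}
\wh{y'_\mu}(\phi)=\lambda G+\wh{T_sw}(\phi)-\lambda\wh{T_{s'}w}(\phi').
\end{equation}

The output of the sweep consists of the signals $y'_\mu$ for inner $\mu\ne o$, and the values $F_{o,0}$ on $\Gamma_o\cap I$. It depends linearly on $(y,g)$.

\begin{lemma}\label{lem:fixed}
If $g$ is given by \eqref{eq:g} and $y_\nu=v_\nu$ for all inner $\nu$, then $y'_\mu=v_\mu$ and $F_{o,0}=\wh u$ on $\Gamma_o\cap I$. A sweep costs $\cO(N^{1+2/B}\log N)$ operations.
\end{lemma}

\begin{proof}
Under the hypothesis, $z_\mu=v_\mu$ for every child. Induction through Steps 1 and 2 gives $F_{\nu,c}=\wh{p_cv_\nu}$ on $\Gamma_{\nu,c}\cap J$. Hence $w=p_cv_\nu$, and $G=\wh v_{\mu'}(\phi')$ by \eqref{eq:parity}. So \eqref{eq:s3} returns $\wh v_\mu(\phi)$.

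The signals at depth $l$ have total length $3^lN$, and $l\le\lceil n/B\rceil$. For each pair $(\nu,c)$ we apply all the $T_s$ to the two signals $p_cy_\nu$ and $w$, and we take fast Fourier transforms. After that, each value in Steps 1--3 costs $\cO(1)$.
\end{proof}

\subsection{Contraction in a weighted norm}
We say that an inner node $(\nu,c,s)$ \emph{continues a run} if $c=0$, $s\in\{0,Q-1\}$, and $\nu$ also has label $s$. Define weights by $W_o=1$ and
\[
W_{\nu,c}=\begin{cases}W_\nu&\text{plain,}\\ B^3W_\nu&\text{active,}\\ B^{-3}W_\nu&\text{passive,}\end{cases}
\qquad
W_{\mu}=\begin{cases}W_{\nu,c}&\text{if $\mu$ continues a run,}\\2W_{\nu,c}&\text{otherwise,}\end{cases}
\]
where $\mu=(\nu,c,s)$. Put $\|y\|_W=\max W_\nu\|y_\nu\|$, the maximum being over inner nodes.

\begin{theorem}[Contraction]\label{thm:sweep}
For all $y$ and $g$, all inner $\mu\ne o$, and all $\xi\in\Gamma_o\cap I$,
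\[
\max\bigl(W_\mu\|y'_\mu\|,\ |F_{o,0}(\xi)|\bigr)\le\frac CB\|y\|_W+\frac{CN}\theta\|g\|_\infty .
\]
\end{theorem}

\begin{proof}
By linearity we may treat $g$ and $y$ separately. If $y=0$, every value of $F$ is zero or an entry of $g$. Then $|G|\le5\|g\|_\infty/\theta$, and Lem.~\ref{lem:block}(c) gives $\|y'_\mu\|\le C\|g\|_\infty/\theta$. The weight of an inner node is at most $(2B^3)^{n/B}\le N$. This accounts for the second term. From now on let $g=0$ and $\|y\|_W=1$.

\medskip\noindent\emph{Estimate for Step 1.}
We first show that
\begin{equation}\label{eq:e1}
W_\nu|F_{\nu,0}(\xi)|\le CB^2\theta\qquad(\nu\ne o,\ \xi\in\Gamma_\nu\cap I).
\end{equation}
Repeated use of \eqref{eq:s1} follows a path $\nu=\nu_0,\nu_1,\dots$ to a leaf, with $c=0$ throughout and with frequencies $\phi_i\in I$. By Lem.~\ref{lem:block}(a),
\[
|F_{\nu,0}(\xi)|\le CB^2\sum_{i\ge1}\frac{\kappa_i}{W_{\nu_{i-1}}},\qquad\kappa_i\le2\theta .
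\]
Divide the indices into consecutive groups. A group starts at $i=1$ and at every $i$ for which $\nu_i$ does not continue a run. In a group with more than one index, the labels are all $0$ or all $Q-1$. Accordingly $\phi_{i+1}=Q\phi_i$ or $\theta-\phi_{i+1}=Q(\theta-\phi_i)$ within the group. In both cases $\kappa_{i+1}=Q\kappa_i$. So the $\kappa_i$ of any group sum to at most $4\theta$, whatever its length. In the $q$-th group, $W_{\nu_{i-1}}\ge2^{q-2}W_\nu$. Summing over $q$ proves \eqref{eq:e1}.

One more use of \eqref{eq:s1} gives, for every pair,
\begin{equation}\label{eq:e2}
W_{\nu,c}|F_{\nu,c}(\xi)|\le CB^5\theta\qquad(\xi\in\Gamma_{\nu,c}\cap I).
\end{equation}
In particular $|F_{o,0}(\xi)|\le CB^8\theta\le C/B$.

\medskip\noindent\emph{Estimate for Step 2.}
We claim that
\begin{equation}\label{eq:e3}
W_{\nu,c}|F_{\nu,c}(\xi)|\le CB^{-3}\qquad(\xi\in\Gamma_{\nu,c}\cap J).
\end{equation}
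On $I$ this follows from \eqref{eq:e2}, so let $\xi\notin I$. For a passive pair it follows from the definition of the weight.

For an active pair, $W_{\nu,c}$ is at most $2B^6W_{\nu',c}$. It is also at most $2B^6$ times the weight of the parent of $\nu$. Estimate the first term of \eqref{eq:active} by \eqref{eq:e2}, and the remaining difference by \eqref{eq:pc} and Lem.~\ref{lem:block}(b). The result is $CB^{11}\theta+CB^9\sqrt\theta$, which is at most $CB^{-3}$ by \eqref{eq:par}.

For a plain pair, apply \eqref{eq:plain} repeatedly. This visits nodes $\nu=\nu_0,\nu_1,\dots,\nu_l$, each the parent of the preceding one, at frequencies $\phi_0,\dots,\phi_l$. Stop at the first pair $(\nu_l,c')$ that is not plain or has $\phi_l\in I$. For that pair, \eqref{eq:e3} has already been proved.

Let $s_i$ be the label of $\nu_i$, so that $\phi_{i+1}=(\phi_i+\theta s_i)/Q$. This map is increasing, sends $I$ into itself, and contracts by the factor $Q$. Thus $\phi_0,\dots,\phi_{l-1}$ lie on the same side of $I$, at distances $d_i\le Q^{-i}\sqrt\theta$ from it. For $1\le i\le l-2$ we have $d_i\le\theta$ and $\phi_{i+1}\notin I$. This forces $s_i=0$ if the frequencies lie to the left of $I$, and $s_i=Q-1$ if they lie to the right.

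It follows that $\kappa_i=d_i$ in Lem.~\ref{lem:block}(a) for these $i$, so $\sum_{i=0}^{l-1}\kappa_i\le C\sqrt\theta$. It also follows that $\nu_1,\dots,\nu_{l-3}$ continue a run. At most three of the nodes $\nu_0,\dots,\nu_{l-1}$ therefore double the weight, and
\[
W_{\nu_0}\le8W_{\nu_l,c'},\qquad W_{\nu_0}\le8B^3W_{\nu_i}\quad(i\le l).
\]
Hence $W_{\nu_0}|F_{\nu_0,0}(\phi_0)|\le CB^{-3}+CB^5\sqrt\theta$, which proves \eqref{eq:e3}.

\medskip\noindent\emph{Estimate for Step 3.}
Expand both terms of $G$ once by \eqref{eq:s1}. They use the same label $s''$ and the same frequency $\phi''\in I$, because these depend only on $\chi$. Let $\mu_i=(\mu',i,s'')$ for $i=1,2$. By \eqref{eq:parity}, the two remainders combine into one:
\[
G=\sum_{i=1}^2\alpha_iF_{\mu_i,0}(\phi'')-\Bigl(\wh{T_{s''}\tilde y}(\phi'')-\wh{\tilde y}(\chi)\Bigr),
\qquad\tilde y(j)=(-1)^je^{\iu\eta_\mu j/2}y_{\mu'}(j).
\]
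On the grid $\Gamma_{\mu',1}$ we have $\|\tilde y\|=\|y_{\mu'}\|$, so the large coefficients $\alpha_i$ do not affect this remainder. Since $\mu'$ is central, $W_{\mu'}\ge W_\mu$ and $W_{\mu_i}=2B^3W_{\mu'}$. Now \eqref{eq:e1}, Lem.~\ref{lem:block}(a) and $\theta\le\eta$ give
\[
W_\mu|G|\le\frac5\eta\cdot\frac{CB^2\theta}{B^3}+CB^2\theta\le\frac CB .
\]
Finally, $W_\mu\le2W_{\nu,c}$ and $W_\mu\|w\|\le CB^3$. Applying Lem.~\ref{lem:block}(c) and \eqref{eq:e3} to \eqref{eq:s3}, we obtain
\[
W_\mu|\wh{y'_\mu}(\phi)|\le C/B+CB\cdot B^{-3}+CB^3\sqrt\theta\le C/B.\qedhere
\]
\end{proof}

We take $B_*$ so large that the factor $C/B$ in Thm.~\ref{thm:sweep} is at most $\frac12$.

\begin{corollary}[Approximate Fourier slice formula]\label{cor:slice}
Let $0<\theta\le B_*^{-30}$, $\theta\le\eta\le\pi$ and $\xi\in\Omega\cap I$. There are coefficients such that
\[
e^{\iu\xi j}=\sum_{s\in[N],\,t\in\cT_B}\gamma_{s,t}\,e^{\iu\theta\delta_s(j)+\iu\eta\delta_t(j)}+\sum_{\zeta\in\Omega}\beta_\zeta e^{\iu\zeta j}\qquad(j\in[N]),
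\]
with $\sum|\gamma_{s,t}|\le CN/\theta$ and $\sum|\beta_\zeta|\le C/B$.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:sweep} to the true signals, which the sweep reproduces by Lem.~\ref{lem:fixed}. This gives first $\|v\|_W\le\|u\|+CN\theta^{-1}\|g\|_\infty$, and then
\[
|\wh u(\xi)|\le CB^{-1}\|u\|+CN\theta^{-1}\|g\|_\infty\qquad\text{for all }u\in\CC^N .
\]
By the Hahn--Banach theorem, the functional $(\wh u|_\Omega,g)\mapsto\wh u(\xi)$ extends with the same bound to all pairs of arrays. Its coefficients are $\beta$ and $\gamma$. Evaluating at the unit vectors $u$ gives the formula.
\end{proof}

\section{Stable inverse of $X^n$}\label{sec:inverse}

Every frequency lies, up to sign, in the visible band of the axis on which its coordinate has the smallest modulus. The sweeps for the three axes therefore combine into one contraction.

\begin{theorem}[Polynomially stable inverse]\label{thm:main}
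There is an absolute constant $C$ with the following property. Let $N=2^n\ge2$, $0<\varepsilon\le1$ and $K=N^{C\log(2/\varepsilon)}$. Then $X^n$ has a linear left inverse $L$ with $\|L\|_2\le K$ that reads only $\cO(N^{1+\varepsilon})$ projections. For arbitrary data $b$, a linear iteration produces volumes $x_1,x_2,\dots$ with
\[
\|x_l-Lb\|_2\le2^{-l}K\|b\|_2 ,
\]
at a cost of $\cO(N^{3+\varepsilon}\log N)$ arithmetic operations per step.
\end{theorem}

\begin{proof}
Let $B_0$ be the least power of two with $B_0\ge\max(B_*,2/\varepsilon)$, and put $\theta_0=B_0^{-30}$. We read the projections in which at least one of the two slopes lies in $\cT_{B_0}$. There are $\cO(N^{1+\varepsilon})$ of them.

Call an axis together with a pair of transversal frequencies in $\Omega^2$ a \emph{fiber}. There are $3N^2$ fibers. Order the transversal coordinates of each fiber so that $\theta\le\eta$ in \eqref{eq:u}. Two-dimensional fast Fourier transforms of $b$ give arrays $g$ on $[N]\times\cT_{B_0}$ for all fibers, within the stated cost. They satisfy $\|g\|_\infty\le2N\|b\|_2$. To each fiber with $0<\theta\le\theta_0$ we attach the tree of Sec.~\ref{sec:band}. Its block length satisfies $B\ge B_0$, so $\cT_B\subset\cT_{B_0}$.

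A \emph{state} $Y$ consists of an array $\psi\in\CC^{\Omega^3}$ and of guesses $y_\nu$ at the inner nodes $\nu\ne o$ of all trees. The guess at a root is the signal whose Fourier transform is the restriction of $\psi$ to that fiber. Let $\|Y\|$ be the maximum of $\|\psi\|_\infty$ and of $\|y\|_W$ over all trees.

One step performs a sweep in every tree and replaces each $y_\mu$ by $y'_\mu$. It also replaces each $\psi(\omega)$ as follows. Choose an axis $a$ for which $|\omega_a|$ is smallest. Suppose that $\omega_a\ge0$, and consider the fiber through $\omega$ along this axis. Then $0\le\omega_a\le\theta$, and the new value is
\begin{itemize}
\item $g(0,0)$, if $\theta=0$;
\item $F_{o,0}(\omega_a)$, if $0<\theta\le\theta_0$;
\item $\wh u(\omega_a)$ with $u$ computed from $g(\cdot,0)$ by Lem.~\ref{lem:high}, if $\theta>\theta_0$.
\end{itemize}
If $\omega_a<0$, apply this rule to $-\omega$ modulo $2\pi$, with the same axis, and conjugate the result. The cost of a step follows from Lems.~\ref{lem:high} and \ref{lem:fixed}.

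A step has the form $Y\mapsto\mathcal AY+\mathcal Db$, with $\mathcal A$ and $\mathcal D$ linear over $\RR$. Thm.~\ref{thm:sweep} gives $\|\mathcal A\|\le\frac12$. Every nonzero $\theta$ is at least $2\pi/N$, so Thm.~\ref{thm:sweep} and Lem.~\ref{lem:high} give
\[
\|\mathcal Db\|\le\bigl(CN^2+N(3/\theta_0)^n\bigr)\,2N\|b\|_2\le\tfrac12K\|b\|_2 ,
\]
once the constant in $K$ is large enough. There is thus a unique fixed point $Y_*$, and $\|Y_*\|\le K\|b\|_2$. The iterates starting from $Y_0=0$ satisfy $\|Y_l-Y_*\|\le2^{-l}K\|b\|_2$.

Let $Lb$ and $x_l$ be the real parts of the inverse Fourier transforms of the arrays $\psi$ in $Y_*$ and $Y_l$. Both norm bounds follow from Parseval's identity. If $b=X^nx$, consider the state formed by $\wh x$ and the true signals $v_\nu$. It is fixed, by Lem.~\ref{lem:fixed} and the relation $\wh x(-\omega)=\overline{\wh x(\omega)}$. So it equals $Y_*$, and $Lb=x$.
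\end{proof}

Taking $\varepsilon=1$ proves \eqref{eq:main}. Each voxel lies on $12N^2$ lines and each line has at most $N$ voxels, so $\|X^n\|_2^2\le12N^3$. The condition number of $X^n$ is therefore at most $N^C$.

No such bound holds for an inverse that uses a single axis.

\begin{proposition}\label{prop:axis}
The part of $X^n$ formed by the $4N^2$ projections along one axis has smallest singular value at most $N^{-\frac12\log N+\log\log N+C}$.
\end{proposition}

\begin{proof}
Let $q$ be the uniform probability distribution on $[M]^2$, where $M=\lfloor N/n\rfloor\ge N/(2n)$. Its $n$-fold convolution $f$ is supported in $[N]^2$. Put $x(i_1,i_2,j)=f(i_1,i_2)\prod_l(-1)^{j_l}$, where the $j_l$ are the bits of $j$. Then $\|x\|_2\ge N^{-1/2}$.

By \eqref{eq:bits}, each projection along the third axis equals $\prod_{l\in[n]}(1-\tau_l)f$, where $\tau_l$ translates by at most $2^l$ in each coordinate. Let each difference act on its own factor $q$, and use $\|(1-\tau_l)q\|_1\le4\cdot2^l/M$. Each projection then has $\ell^1$ norm at most $(8n)^n2^{-n^2/2}$, which proves the claim.
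\end{proof}

\section{Other dimensions}\label{sec:other}

\subsection{Codimension at least two}
For $1\le k<d$, the \emph{$k$-plane ADRT} $X^n_{d,k}$ sums an array on $[N]^d$ over the digital planes
\[
i_a=h_a+\sum_{l\in S}\pm\,\delta_{s_{a,l}}(i_l)\qquad(a\notin S).
\]
Here $S$ is any set of $k$ coordinates, and the offsets, slopes and signs are arbitrary. Thus $X^n_{2,1}=R^n$ and $X^n_{3,1}=X^n$.

\begin{theorem}\label{thm:planes}
If $d-k\ge2$, the condition number of $X^n_{d,k}$ is at most $N^{C_d}$, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
The matrix has polynomial size and entries $0$ and $1$, so only a lower bound is needed. Choose a power of two $B_0\ge B_*$ with $(1+C/B_0)^k\le\frac32$, where $C$ is the constant in Cor.~\ref{cor:slice}. Let $\omega\in\Omega^d$ maximize $|\wh x|$. Let $S$ index its $k$ coordinates of smallest modulus, and let $\theta\le\eta$ be the moduli of two other coordinates.

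For each $l\in S$ we can write $e^{\iu\omega_lj}=P_l(j)+E_l(j)$ on $[N]$, with $\|E_l\|_A\le C/B_0$. Here $P_l$ is a combination of the functions $e^{\pm\iu\theta\delta_s\pm\iu\eta\delta_t}$ whose coefficients have total modulus at most $N^{C_d}$. For $0<\theta\le B_0^{-30}$, this is Cor.~\ref{cor:slice} or its complex conjugate. For larger $\theta$ it holds with $E_l=0$ by Lem.~\ref{lem:high}. For $\theta=0$ we have $\omega_l=0$ and take $P_l=1$.

Let $u$ be the Fourier transform of $x$ in the coordinates outside $S$, evaluated at $\omega$. The pairing of $u$ with $\bigotimes_lP_l$ is a combination of Fourier coefficients of projections, so it is at most $N^{C_d}\|X^n_{d,k}x\|_2$ in modulus. It differs from $\wh x(\omega)$ by at most $\bigl((1+C/B_0)^k-1\bigr)\max_{\Omega^d}|\wh x|\le\frac12|\wh x(\omega)|$. Hence $\|x\|_2\le|\wh x(\omega)|\le2N^{C_d}\|X^n_{d,k}x\|_2$.
\end{proof}

\subsection{The planar ADRT}
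In the plane, the values $G$ in \eqref{eq:G} are not available from the data. They are few in number, however.

\begin{theorem}\label{thm:plane}
There is an absolute constant $C$ such that, for all $N=2^n\ge2$ and $M\ge2$, at most $2^{-M}N^2\log N$ singular values of $R^n$ are smaller than $N^{-C\log M}$.
\end{theorem}

\begin{proof}
Follow the proof of Thm.~\ref{thm:main}, with $B_0$ the least power of two that is at least $\max(B_*,M)$. There are now $2N$ fibers, each with one transversal frequency of modulus $\theta$. Put $\eta=\theta$, and keep only the part of each tree in which $c=0$ throughout. Its leaves are the planar data $g(s,0)$, and Steps 1 and 2 never leave this part. In Step 3, set $G=0$. The estimate of Thm.~\ref{thm:sweep} remains valid.

Let $V$ be the space of images for which every number $\wh v_{\mu'}(\phi')$ selected in \eqref{eq:window} vanishes, in every tree. For $x\in V$ the true state is still a fixed point, so
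\[
\|x\|_2\le N^{C\log B_0}\|R^nx\|_2\qquad(x\in V).
\]
For a given parent, the selected number depends only on $\phi+\theta s$ modulo $2\pi$. The number of these classes is the length of a child signal. So a tree imposes $N/Q\le2^{-B_0}N$ complex conditions at each of at most $n/B_0$ depths. The real codimension of $V$ is at most $4nN^22^{-B_0}/B_0\le2^{-M}N^2\log N$. The min--max principle completes the proof.
\end{proof}

For example, for fixed $A>0$ and large $N$, all but $N^2/\log^AN$ singular values of $R^n$ are at least $N^{-\cO(\log\log\log N)}$.

\section{Conclusion}

We have shown that the ADRT is polynomially conditioned whenever its digital planes have codimension at least two. For lines in three dimensions we have also constructed a polynomially stable inverse, computed by a uniformly contracting iteration at a cost of $\cO(N^{3+\varepsilon}\log N)$ per step. In this setting, the superpolynomial accumulation of errors over the levels can be avoided.

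Three questions remain. The first is polynomial conditioning in codimension one, which includes the planar transform of \cite{LORR}; in the plane it would suffice to control the values selected in \eqref{eq:window}. The second is the true exponent in \eqref{eq:main}. The exponent obtained here is at least several hundred, because Lem.~\ref{lem:high} is used down to a very small frequency. The third is a fast algorithm for the Moore--Penrose inverse of $X^n$, whose norm Thm.~\ref{thm:main} bounds but which it does not compute.

\end{document}
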